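# Termination and Completeness Are Recursively Inseparable for a Non-Erasing Combinator with K

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what becomes of a terminating sole combinatory calculus when the combinator $\mathbf K$ is added. From each instance of Post's correspondence problem with five pairs, we construct a non-erasing proper combinator $Z$ of arity 1400 that is terminating on its own. If the instance has no solution, every term built from $Z$ and $\mathbf K$ terminates under weak reduction. If it has a solution, $Z$ and $\mathbf K$ define every proper combinator, and a tree automaton with a final sink disproves their termination. Hence every property that holds for all terminating combinatory calculi and fails for all complete ones is undecidable, already for such pairs.

## 1 Introduction

A proper combinator is given by a rule $Zx_1\dots x_n\to e$, where $e$ is an applicative combination of the variables. Such a rule neither inspects its arguments nor introduces constants. Finitely many of these rules form a combinatory calculus, and there are two extreme kinds. A *terminating* calculus has no infinite reduction. A *complete* calculus defines every proper combinator, as do $\mathbf Sxyz\to xz(yz)$ and $\mathbf Kxy\to x$ together.

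Calculi have mostly been placed between these extremes one at a time. Waldmann [18] showed that the normalizing $\mathbf S$-terms form a recognizable set, and a recent preprint [19] decides their word problem. Imamura [7] showed that $\mathbf B$, $\mathbf M$ and $\mathbf I$ yield no fixed-point combinator, and asked which features of the rules determine whether one exists [8, Problem 6.1]. Nakano and Iwami [10] studied *sole* calculi, which have a single combinator. By refining the tree automata of Endrullis and Zantema [5], they disproved termination for eight non-erasing combinators. Probst and Studer [13] proved that $\mathbf Jxyzw\to xy(xwz)$ is terminating, although $\mathbf J$ and $\mathbf I$ together generate the $\lambda I$-calculus [2].

The last example shows that a very simple companion can change a terminating combinator entirely. This paper concerns whether such a change can be recognized from the rules. We prove that it cannot, even if we are promised that the outcome is one of the two extremes:

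> Given a terminating non-erasing combinator $Z$ of arity 1400 such that the calculus of $Z$ and $\mathbf K$ is either terminating or complete, it is undecidable which is the case.

The precise statement is Theorem 3. Like the Adian–Rabin theorem for group presentations [14], it settles a whole class of decision problems at once. These include whether a calculus has a cycle, a fixed-point combinator, a decidable word problem, or a recognizable set of normalizing terms (Corollary 13). Two combinators are the fewest possible, since by Craig's theorem no sole calculus is complete [1].

Earlier work treats the two extremes separately. Dauchet [4] proved termination undecidable for one left-linear rewrite rule, using pattern matching. Statman [15] proved completeness undecidable for finite sets of normal, possibly improper, combinators, and posed the proper case as a problem [16]. Broda and Damas [3] decided the analogous problems for the linear and affine $\lambda$-calculi. Undecidability of either extreme does not give inseparability. For that, a single construction must define all combinators in the positive case and control *every* term in the negative case, including terms that use $\mathbf K$ to take the right-hand side of $Z$ apart.

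The main idea is to identify a term by the spacing of the arguments that it can use. Most arguments of $Z$ are unusable, and a term such as $x(xxT)$ gives access to $T$ only if $x$ can use two adjacent arguments. With these *locks*, the rule of $Z$ checks a proposed solution of Post's problem and releases its last argument if the check succeeds. This yields an identity combinator, which opens every lock. If there is no solution, a rank that ignores unusable arguments proves termination.

We take from [10] the use of innermost reduction and of left depth, which our rank refines. The rank is a max-plus interpretation in the spirit of [9]. Post's problem is a standard source of undecidability results on termination; see [6].

## 2 Preliminaries

*Terms* are built from combinators and variables by application, which associates to the left. We put $X^0T=T$ and $X^{i+1}T=X(X^iT)$. All combinators are proper. A combinator with rule $Zx_1\dots x_n\to r_Z$ has *arity* $n$, and is *non-erasing* if every $x_i$ occurs in $r_Z$.

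We write $R_Z$ for the rewriting system of $Z$ alone and $R_{Z,\mathbf K}$ for that of $Z$ and $\mathbf K$. Reduction always means weak reduction, that is, rewriting by these rules in any context. The systems are orthogonal and hence confluent.

A *value* is a ground term in normal form. The values of $R_{Z,\mathbf K}$ are $\mathbf K$, $\mathbf Kv$ and $Zv_1\dots v_j$, where $j<n$ and the arguments are values. A *call* is a term $Zv_1\dots v_n$ whose arguments are values.

A ground term $s$ *evaluates* to a value $v$, written $s\Downarrow v$, if innermost steps lead from $s$ to $v$. We use the following facts without comment.

- If $s_1\Downarrow v_1$, $s_2\Downarrow v_2$ and $v_1v_2\Downarrow v$, then $s_1s_2\Downarrow v$.
- A call evaluates to $v$ if its contractum does.
- If $s$ evaluates and $s\to^*v$ for a value $v$, then $s\Downarrow v$, by confluence.

A bottom-up *tree automaton* $A$ has finitely many states and transitions $X\rightsquigarrow q$ and $q_1q_2\rightsquigarrow q$, where $X$ is a combinator. The set of ground terms that can reach $q$ is $\mathcal L(A,q)$. A state $q$ is a *sink* if every pair of states containing $q$ has a transition to $q$ and to no other state.

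## 3 Termination and completeness of combinatory calculus

A calculus is *complete* if for every applicative combination $e$ of variables $x_1,\dots,x_j$ there is a ground term $F$ with $Fx_1\dots x_j\to^*e$. By bracket abstraction, $R_{Z,\mathbf K}$ is complete as soon as some ground term $S$ satisfies $Sxyz\to^*xz(yz)$.

To prove termination, we use O'Donnell's theorem.

**Lemma 1** ([12]; see also [17, Section 4.8]). In an orthogonal rewriting system, a term with an innermost reduction to normal form has no infinite reduction.

An infinite reduction stays infinite when $Z$ is substituted for all variables. Thus a calculus is terminating if all its ground terms evaluate.

To certify non-termination, we use the automata of Nakano and Iwami.

**Definition 2** ([10, Definition 3]). A *termination-disproving automaton with a final sink* (TDA-S) is a tree automaton $A$ with one final state $q_F$ such that

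- (2-1) $q_F$ is a sink and $\mathcal L(A,q_F)\neq\emptyset$,
- (2-2) $\mathcal L(A,q_F)$ contains no normal form, and
- (2-3) for each state $q$, every innermost step from $\mathcal L(A,q)$ leads into $\mathcal L(A,q)\cup\mathcal L(A,q_F)$.

An orthogonal system with a TDA-S is not terminating [10, Theorem 4].

A *Post instance* consists of five pairs $(\alpha_j,\beta_j)$ of possibly empty words over $\{0,1\}$. A *solution* is a non-empty sequence $j_1,\dots,j_q$ with $\alpha_{j_1}\cdots\alpha_{j_q}=\beta_{j_1}\cdots\beta_{j_q}$. Neary [11] proved that the existence of a solution is undecidable.

**Theorem 3.** From a Post instance one can compute a non-erasing proper combinator $Z$ of arity 1400 such that

- (3-1) $R_Z$ is terminating,
- (3-2) if the instance has no solution, then $R_{Z,\mathbf K}$ is terminating, and
- (3-3) if the instance has a solution, then $R_{Z,\mathbf K}$ is complete and has a TDA-S.

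## 4 Encoding Post's problem in a single rule

This section first defines $Z$ and describes its intended reductions. We then bound the evaluation of arbitrary calls and derive Theorem 3. Finally, we apply the theorem to other decision problems. Fix a Post instance and put $n=1400$.

### 4.1 The combinator

**Slots and data.** The argument positions $1,\dots,n$ are called *slots*. Eleven of them are *visible* and have the names in Table 1. All others, including the last three, are *hidden*. A name denotes the slot, its variable and, in a given call, the argument in that slot.

| name | $t$ | $k$ | $l$ | $d$ | $d'$ | $a$ | $b$ | $p$ | $c$ | $c'$ | $m$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| slot $i$ | 1 | 5 | 9 | 951 | 952 | 960 | 970 | 980 | 1331 | 1334 | 1340 |
| $n-1-i$ | 1398 | 1394 | 1390 | 448 | 447 | 439 | 429 | 419 | 68 | 65 | 59 |

*Table 1. The visible slots.*

The spacing has the following property:

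> $(*)$ The only visible slots at distance 1 are $d,d'$. None are at distance 2. The only ones at distance 3 are $c,c'$.

A *driver* is a value $Zv_1\dots v_{950}$, so its next slot is $d$. A *cell* is a value $Zv_1\dots v_{1330}$, so its next slot is $c$.

Cells represent words. Let $x$ be a cell with $y$ in slot $a$. We write $x\xrightarrow{0}y$ if its slot $b$ holds $\mathbf K$, and $x\xrightarrow{1}y$ if its slot $b$ holds a cell. Composition gives relations $x\xrightarrow{\gamma}y$ for all words $\gamma$, with $x\xrightarrow{\varepsilon}x$ for every value $x$. Each value has at most one outgoing letter and successor, and $\mathbf K$ has none. Hence for each $x$ there is at most one $\gamma$ with $x\xrightarrow{\gamma}\mathbf K$.

In the intended use, $a$ and $b$ point into a word and $p$ is returned when both reach its end. The slot $k$ holds $\mathbf K$. The slot $m$ chooses the present move, $l$ chooses the next one, and $t$ holds the driver that performs the next one.

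**Locks and selection.** The three *locks* are
$$\Lambda_2(X,T)=X(XXT),\qquad \Lambda_3(X,T)=X(XXXT),\qquad \Lambda_4(X,T)=X(XXXXT).$$
We say that drivers *fit* $\Lambda_2$, that $\mathbf K$ fits $\Lambda_3$, and that cells fit $\Lambda_4$. Nothing else fits. Selection among $r$ terms is defined by
$$\mathsf{Sel}(X;T_1,\dots,T_r)=s_rXX,\qquad s_0=X,\qquad s_j=\Lambda_3\bigl(s_{j-1},\,s_{j-1}^{\,r-j}T_j\bigr).$$

The right-hand side of $Z$ will select among 19 *components* $E_1,\dots,E_{19}$, listed below. The first six are the variables $d,d',c,c',a,b$. We write $\ulcorner E_j\urcorner$ for the term $k^{j-1}k$, and call the value $\mathbf K^{j-1}\mathbf K$ the *mode* of $E_j$.

**Guards.** Let $\langle i,j\mid m:=X,\dots\rangle$ be the list of arguments for the slots $i,\dots,j$ that has the indicated terms in the indicated slots and the variable $k$ everywhere else. Define
$$
\begin{aligned}
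\mathsf{IsK}(X)[T]&=\mathsf{Sel}(X;T),\\
\mathsf{IsD}(X)[T]&=\Lambda_2(X,\mathsf{IsK}(k)[T])\ \langle 952,n\mid m:=\ulcorner d\urcorner\rangle\ \langle 953,n\mid m:=\ulcorner d'\urcorner\rangle,\\
\mathsf{IsC}(X)[T]&=\Lambda_4(X,\mathsf{IsK}(k)[T])\ \langle 1332,n\mid m:=\ulcorner c\urcorner\rangle\ \langle 1335,n\mid m:=\ulcorner c'\urcorner\rangle,\\
\mathsf{tl}(X)&=X\,\langle 1331,n\mid m:=\ulcorner a\urcorner\rangle,\\
\mathsf{hd}(X)&=X\,\langle 1331,n\mid m:=\ulcorner b\urcorner\rangle .
\end{aligned}
$$
Put $\mathsf{Is}_0=\mathsf{IsK}$ and $\mathsf{Is}_1=\mathsf{IsC}$. Let $\mathsf{Read}_\varepsilon(X)[T]=T$ and $\mathsf{Rest}_\varepsilon(X)=X$. For a word $\gamma$ and a letter $\sigma$, with $Y=\mathsf{Rest}_\gamma(X)$, let
$$
\begin{aligned}
\mathsf{Read}_{\gamma\sigma}(X)[T]&=\mathsf{Read}_\gamma(X)\bigl[\mathsf{IsC}(Y)[\mathsf{Is}_\sigma(\mathsf{hd}(Y))[T]]\bigr],\\
\mathsf{Rest}_{\gamma\sigma}(X)&=\mathsf{Read}_{\gamma\sigma}(X)[\mathsf{tl}(Y)].
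\end{aligned}
$$

**The rule.** For $1\le j\le5$, define
$$
\begin{aligned}
\mathsf{Next}_j(X,Y,T)=t\,\bigl\langle 951,n-1\bigm|\ & a:=\mathsf{IsD}(t)[\mathsf{Rest}_{\alpha_j}(X)],\ \ b:=\mathsf{IsD}(t)[\mathsf{Rest}_{\beta_j}(Y)],\\
& p:=\mathsf{IsD}(t)[T],\ \ m:=l\,\bigr\rangle,
\end{aligned}
$$
$$\mathsf{Step}_j(X,Y,T)=\Bigl(\mathsf{Read}_{\alpha_j}(X)\bigl[\mathsf{Read}_{\beta_j}(Y)[\mathsf{Next}_j(X,Y,T)]\bigr]\Bigr)\,k .$$
When $t$ is a driver, $\mathsf{Next}_j$ is one argument short of a call. It receives that argument only after passing both readings.

Let $D_i=\Lambda_2(k,\Lambda_3(k,x_i))$. The components are, in order,

- the variables $d,d',c,c',a,b$;
- $\mathsf{Stop}=\mathsf{IsK}(a)[\mathsf{IsK}(b)[p]]$;
- $\mathsf{Step}_j(a,b,p)$ for $j=1,\dots,5$;
- $\mathsf{Step}_j(a,a,x_n)$ for $j=1,\dots,5$;
- $\mathsf{Sub}=D_{n-2}D_n(D_{n-1}D_n)$;
- $\mathsf{All}=D_1(D_2(\cdots(D_{n-1}D_n)\cdots))$.

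The combinator is defined by
$$Zx_1\dots x_n\to\mathsf{Sel}(m;E_1,\dots,E_{19}).$$
The right-hand side is computable from the instance and consists of variables only. It contains every variable because $\mathsf{All}$ does. Thus $Z$ is proper and non-erasing.

**Lemma 4.** The following hold for all terms $T,T_1,\dots,T_r$.

- (4-1) $\mathsf{Sel}(\mathbf K^{j-1}\mathbf K;T_1,\dots,T_r)\to^*T_j$ for $1\le j\le r$. In particular, $\mathsf{IsK}(\mathbf K)[T]\to^*T$, and a $Z$-redex with the mode of $E_j$ in slot $m$ reduces to its instance of $E_j$.
- (4-2) With $k:=\mathbf K$, we have $\mathsf{IsD}(x)[T]\to^*T$ for every driver $x$, and $\mathsf{IsC}(x)[T]\to^*T$ for every cell $x$.
- (4-3) With $k:=\mathbf K$, if $x\xrightarrow{\gamma}y$ then $\mathsf{Read}_\gamma(x)[T]\to^*T$ and $\mathsf{Rest}_\gamma(x)\to^*y$.

*Proof.* We have $\Lambda_3(\mathbf KX,T)\to X$ and $\Lambda_3(\mathbf K,T)\to\mathbf K^2T$. Hence $s_i\to^*\mathbf K^{j-1-i}\mathbf K$ for $i<j$, and $s_i\to^*\mathbf K^{r-i+2}T_j$ for $i\ge j$. The last two arguments turn $\mathbf K^2T_j$ into $T_j$, which proves (4-1).

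For a driver $x$, the term $\Lambda_2(x,T)$ has $xxT$ in slot $d$. The first list completes it to a redex, which reduces to $xxT$ by (4-1). This term has $T$ in slot $d'$, and the second list extracts $T$. The argument for cells is the same with $c$ and $c'$. This proves (4-2).

By (4-1), $\mathsf{tl}$ and $\mathsf{hd}$ extract the slots $a$ and $b$ of a cell. Now (4-3) follows by induction on $\gamma$. ∎

The next definition describes the data that the rule is meant to recognize.

**Definition 5.** A triple of values $(t,a,b)$ is *accepted in $0$ steps* if $a=b=\mathbf K$. It is *accepted in $q+1$ steps* if $t$ is a driver with first argument $t'$, and there are $j,a',b'$ such that $a\xrightarrow{\alpha_j}a'$, $b\xrightarrow{\beta_j}b'$, and $(t',a',b')$ is accepted in $q$ steps. A *witness* is a pair $(t,a)$ such that $(t,a,a)$ is accepted in a positive number of steps.

A witness exists if and only if the instance has a solution. Indeed, a witness gives indices such that both $\alpha_{j_1}\cdots\alpha_{j_q}$ and $\beta_{j_1}\cdots\beta_{j_q}$ lead from $a$ to $\mathbf K$, so these words are equal. Conversely, given a solution of length $q$, take $q$ nested drivers for $t$ and a chain of cells spelling the common word for $a$. Note that $\mathbf K$ occurs in every witness.

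### 4.2 Bounding the evaluation of arbitrary calls

We treat $R_{Z,\mathbf K}$ and $R_Z$ together. For $R_Z$, all values in this subsection range over values without $\mathbf K$. These are closed under application and evaluation, and the cases in which a value equals $\mathbf K$ do not arise.

A value is *deaf* if it has the form $\mathbf Kv$, or the form $Zv_1\dots v_j$ with slot $j+1$ hidden.

**Definition 6.** The *rank* of values is given by $\rho(Z)=\rho(\mathbf K)=0$ and, for a value $vw$,
$$\rho(vw)=\begin{cases}\rho(v)+1&\text{if $v$ is deaf,}\\ \max\{\rho(v)+1,\rho(w)\}&\text{otherwise.}\end{cases}$$
A value $v$ is *tame* if, for every value $w$, the term $vw$ evaluates to a value whose rank is at most the right-hand side above. The *weight* of a call is
$$\max\{1399,\ \rho(t)+1398,\ \rho(k)+1394,\ \rho(l)+1390,\ \rho(a)+439,\ \rho(b)+429,\ \rho(m)+59\}.$$

Modes have rank at most 1, and
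$$\rho(Zv_1\dots v_j)=\max\bigl(\{j\}\cup\{\rho(v_i)+j-i\mid i\le j,\ i\text{ visible}\}\bigr).\tag{1}$$
In particular, a call $Fw$ has weight at most $\rho(F)$. Its weight does not depend on $d,d',c,c',p$ or on the hidden slots.

Only values of the form $Zv_1\dots v_{n-1}$ can fail to be tame. For any other $v$, either $vw$ is a value, or $v=\mathbf Kv'$ and $vw\to v'$ with $\rho(v')\le\rho(v)$.

Lemmas 7–10 are proved under the following hypothesis on a number $W$.

> $\mathrm H(W)$: Every call of weight less than $W$ evaluates, and every value of rank less than $W$ is tame.

We write $s\Downarrow_{\le R}$ if $s$ evaluates to a value of rank at most $R$. Under $\mathrm H(W)$, repeated use of tameness gives
$$\rho(v_0),\dots,\rho(v_e)\le R\ \text{ and }\ R+e\le W\quad\Longrightarrow\quad v_0v_1\dots v_e\Downarrow_{\le R+e}.\tag{2}$$
It also gives $k^jk\Downarrow_{\le\rho(k)+1}$ for every $j$ and every value $k$ of rank less than $W$.

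In the four lemmas, $k,x,w,w_1,\dots,w_r$ are values. No bound is assumed on the ranks of $w,w_1,\dots,w_r$.

**Lemma 7.** Assume $\mathrm H(W)$. Let $i\in\{2,3,4\}$ and $\rho(x)+i\le W$. Then $\Lambda_i(x,w)$ evaluates. If $x$ does not fit $\Lambda_i$, then $\Lambda_i(x,w)\Downarrow_{\le\rho(x)+i}$.

*Proof.* Suppose that $x$ is deaf. By (2), the term $x\dots x$ with $i$ copies of $x$ evaluates to a value of rank less than $W$. That value is tame, so $x\dots xw$ evaluates. Applying the deaf and tame value $x$ to the result gives rank at most $\rho(x)+1$.

Suppose that $x=\mathbf K$. Then $\Lambda_3(x,w)\Downarrow\mathbf K^2w$, and the other two locks evaluate to $\mathbf{KK}$, which has rank 1.

Otherwise $x$ has head $Z$ and its next slot $j$ is visible. Since $j\le1340$, the term $\Lambda_i(x,w)$ is already a value. In its inner application, $w$ occupies slot $j+i-1$. If $x$ does not fit, this slot is hidden by $(*)$, and the bound follows from the definition of rank. ∎

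**Lemma 8.** Assume $\mathrm H(W)$ and $\rho(x)+3r+2\le W$. Then $\mathsf{Sel}(x;w_1,\dots,w_r)$ evaluates to some $w_j$ or to a value of rank at most $\rho(x)+3r+2$. For $r=1$, the former holds if $x=\mathbf K$ and the latter if $x\ne\mathbf K$.

*Proof.* We find the value $v_j$ of each $s_j$, starting with $v_0=x$. Suppose that $v_{j-1}\neq\mathbf K$ and $\rho(v_{j-1})\le\rho(x)+3(j-1)$. Then $v_{j-1}$ is tame, so $v_{j-1}^{\,r-j}w_j$ evaluates. Lemma 7 gives $v_j$ with $\rho(v_j)\le\rho(x)+3j$. If none of $v_0,\dots,v_{r-1}$ is $\mathbf K$, the claimed bound follows from (2).

Otherwise let $v_{j-1}$ be the first that equals $\mathbf K$. Then $v_j=\mathbf K^{r-j+2}w_j$. Each later stage starts from a value $v=\mathbf K^ew_j$ with $e\ge3$. For every value $y$, we have $vy\Downarrow\mathbf K^{e-1}w_j$ and $vvvy\Downarrow\mathbf K^{e-3}w_j$. So the stage evaluates, and its value is $\mathbf K^{e-1}w_j$. Hence $v_r=\mathbf K^2w_j$ and $v_rxx\Downarrow w_j$. ∎

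Thus an arbitrary argument in slot $m$ may choose a component, but it cannot otherwise make the rank of the result depend on the components.

**Lemma 9.** Assume $\mathrm H(W)$. Let $(\mathsf G,i,L)$ be $(\mathsf{IsD},2,450)$ or $(\mathsf{IsC},4,70)$. Suppose that $\rho(x)\le R$, $\rho(k)+5\le R$ and $R+2L\le W$. If $k=\mathbf K$ and $x$ fits $\Lambda_i$, then $\mathsf G(x)[w]\Downarrow w$. Otherwise $\mathsf G(x)[w]\Downarrow_{\le R+2L}$.

*Proof.* Suppose that $k=\mathbf K$ and $x$ fits. Then $\mathsf{IsK}(k)[w]\Downarrow w$, and $\Lambda_i(x,w)$ is a value. It remains to evaluate the two calls in the proof of (4-2). In both, each slot that counts towards the weight holds an argument of $x$, or $\mathbf K$, or a mode. By (1), their weights are at most $\rho(x)+L-1<W$. So both evaluate, and their values are those found in Lemma 4.

In the other cases, $\Lambda_i(x,\mathsf{IsK}(k)[w])\Downarrow_{\le R+i}$. If $k\neq\mathbf K$, this follows from (2) and tameness, because $\mathsf{IsK}(k)[w]\Downarrow_{\le R}$ by Lemma 8. If $x$ does not fit, it follows from Lemma 7. The two lists together have $2L-1-i$ entries, each of which evaluates to a value of rank at most $R$. Now apply (2). ∎

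A failing guard discards the rank of its content. For this reason, the next bound does not depend on the length of the word, and the arity of $Z$ can be fixed.

**Lemma 10.** Assume $\mathrm H(W)$. Suppose that $\rho(x)\le R$, $\rho(k)+5\le R$ and $R+420\le W$. For every word $\gamma$,

- (10-1) if $k=\mathbf K$ and $x\xrightarrow{\gamma}y$ for some $y$, then $\mathsf{Read}_\gamma(x)[w]\Downarrow w$, $\mathsf{Rest}_\gamma(x)\Downarrow y$ and $\rho(y)\le\rho(x)$;
- (10-2) otherwise, if $\gamma\ne\varepsilon$, then $\mathsf{Read}_\gamma(x)[w]\Downarrow_{\le R+210}$ and $\mathsf{Rest}_\gamma(x)\Downarrow_{\le R+210}$.

*Proof.* We use induction on the word, for all $w$ simultaneously. The empty word is immediate, and the inequality in (10-1) follows from (1).

Consider $\gamma\sigma$. By the induction hypothesis, $\mathsf{Rest}_\gamma(x)$ evaluates to some $y$ with $\rho(y)\le R+210$. By (2), $\mathsf{hd}(y)$ and $\mathsf{tl}(y)$ evaluate to values of rank at most $R+280$. Since $R+280+140\le W$, Lemmas 8 and 9 show that
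$$U=\mathsf{IsC}(y)[\mathsf{Is}_\sigma(\mathsf{hd}(y))[w]]$$
evaluates. If (10-2) applies to $\gamma$, then the outer $\mathsf{Read}_\gamma(x)$ gives the required bound, whatever the value of $U$ is.

Otherwise the outer $\mathsf{Read}_\gamma(x)$ returns the value of $U$. Moreover, $\rho(y)\le R$ and $\mathsf{hd}(y)\Downarrow_{\le R+70}$. If $k\ne\mathbf K$ or $y$ is not a cell, then $U\Downarrow_{\le R+140}$. If $k=\mathbf K$ and $y$ is a cell, then $\mathsf{hd}(y)$ evaluates to its slot $b$. In that case $U\Downarrow w$ when $y$ has the outgoing letter $\sigma$, and $U\Downarrow_{\le R+210}$ when it does not.

This proves the claims on $\mathsf{Read}$. Those on $\mathsf{Rest}$ follow by taking for $w$ the value of $\mathsf{tl}(y)$. ∎

We can now analyse a whole call. Put
$$N=\min\bigl\{\max\{\rho(t)+1398,\ \rho(a)+439\}\bigm|(t,a)\text{ is a witness}\bigr\},$$
with $N=\infty$ if the calculus under consideration has no witness.

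**Lemma 11.** Every call of weight $W\le N$ evaluates, and its value satisfies at least one of the following:

- (11-1) it has rank at most $W$;
- (11-2) it is one of the arguments $d,d',c,c'$;
- (11-3) it is the argument $p$, and $(t,a,b)$ is accepted;
- (11-4) it is the last argument, and $W=N$.

Consequently, every value of rank less than $N$ is tame.

*Proof.* Let $F=Zv_1\dots v_{n-1}$ with $\rho(F)<N$, and suppose that the main assertion holds for calls of weight at most $\rho(F)$. For a call $Fw$, case (11-4) is impossible, and the other three cases give rank at most $\rho(F)$ by (1). So $F$ is tame. This derives the last sentence from the main assertion.

We prove the main assertion by lexicographic induction on $(W,\rho(t))$. By the preceding paragraph, the induction hypothesis implies $\mathrm H(W)$. Put $R=W-429$ and $R'=W-1389$. The definition of weight gives
$$\rho(a),\rho(b)\le R,\qquad \rho(t),\ \rho(l),\ \rho(k)+5\le R'\le R,\qquad \rho(m)+59\le W.$$
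Since $59=3\cdot19+2$, Lemma 8 applies to the outer selection. It therefore suffices to show that each component evaluates to a value satisfying one of (11-1)–(11-4).

*The variables and $\mathsf{Stop}$.* The six variables satisfy (11-1) or (11-2). By Lemma 8, $\mathsf{Stop}\Downarrow p$ if $a=b=\mathbf K$, which gives (11-3). Otherwise $\mathsf{Stop}\Downarrow_{\le R+5}$.

*The components $\mathsf{Sub}$ and $\mathsf{All}$.* We have $D_i\Downarrow_{\le R'}$ for every $i$. If $k=\mathbf K$, this is Lemma 7, as $k$ does not fit the outer lock. If $k\ne\mathbf K$, the inner lock evaluates to a value of rank at most $\rho(k)+3$, and tameness bounds the outer one by $\rho(k)+5$. Tameness then gives $\mathsf{Sub}\Downarrow_{\le R'+3}$ and $\mathsf{All}\Downarrow_{\le R'+1}$. Both satisfy (11-1).

*The step components.* These have the form $\mathsf{Step}_j(a,y,w)$, where $(y,w)$ is $(b,p)$ or $(a,x_n)$. We claim:

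> $(**)$ Either $\mathsf{Step}_j(a,y,w)\Downarrow_{\le W}$, or $\mathsf{Step}_j(a,y,w)\Downarrow w$ and $(t,a,y)$ is accepted in a positive number of steps.

Lemma 10 applies to $a$ and $y$ with the bound $R$, so both $\mathsf{Rest}$ terms evaluate. Lemma 9 applies to $\mathsf{IsD}(t)$ with the bound $R'$.

Suppose first that $k\ne\mathbf K$ or that $t$ is not a driver. Each of the 449 arguments of $t$ in $\mathsf{Next}_j$ then evaluates to a value of rank at most $R'+900$. By (2), $\mathsf{Next}_j$ evaluates to a value of rank at most $R'+1349<W$. Each reading returns its content or a value of rank at most $R+210<W$. The final application to $k$ thus gives rank at most $W$.

Suppose next that $k=\mathbf K$ and that $t$ is a driver, with first argument $t'$. Then $\mathsf{Next}_j$ evaluates to a value $F$ with $n-1$ arguments. If $a$ has no $\alpha_j$-successor or $y$ has no $\beta_j$-successor, the two readings together give rank at most $R+210$. The final result again has rank at most $W$.

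There remains the case $a\xrightarrow{\alpha_j}a'$ and $y\xrightarrow{\beta_j}y'$. Here both readings return $F$, and we must evaluate the call $F\mathbf K$. Its first 950 arguments are those of $t$. Its slots $a,b,p,m$ hold $a',y',w,l$, and its other slots hold $\mathbf K$. By (1), its weight is at most
$$\max\{\rho(t)+449,\ \rho(a')+439,\ \rho(y')+429,\ \rho(l)+59\}\le W.$$
Moreover $\rho(t')<\rho(t)$, so the induction hypothesis applies to it. In case (11-1), its value has rank at most $W$. In cases (11-2) and (11-4), its value is $\mathbf K$. In case (11-3), its value is $w$ and $(t',a',y')$ is accepted, so $(t,a,y)$ is accepted in one more step. This proves $(**)$.

The first alternative of $(**)$ is (11-1). For $(y,w)=(b,p)$, the second is (11-3). For $(y,w)=(a,x_n)$, the second makes $(t,a)$ a witness. Then $W\ge N$, and (11-4) holds. ∎

### 4.3 From a witness to a complete calculus

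Lemma 11 includes calls of weight exactly $N$. We use this to obtain an identity that also works under innermost reduction.

**Lemma 12.** If the instance has a solution, then $R_{Z,\mathbf K}$ has a value $I$ such that $Ix\to^*x$ for a variable $x$, and $Iw\Downarrow w$ for every value $w$.

*Proof.* Let $(t,a,b)$ be accepted in $q$ steps. We show that there are a value $\hat t$ with $\rho(\hat t)\le\rho(t)$, a mode $\hat l$ and a component $E$ such that $E$ reduces to the variable $p$ when its variables $t,k,l,a,b$ are replaced by $\hat t,\mathbf K,\hat l,a,b$. Here $E$ is $\mathsf{Stop}$ if $q=0$, and some $\mathsf{Step}_j(a,b,p)$ if $q>0$.

For $q=0$, take $\hat t=\hat l=\mathbf K$. For $q>0$, let $j$ and $(t',a',b')$ be as in Definition 5, and obtain $\hat t',\hat l',E'$ by induction. Let $\hat t$ be the driver with $\hat t'$ in slot $t$, with $\hat l'$ in slot $l$, and with $\mathbf K$ elsewhere. Let $\hat l$ be the mode of $E'$. By (1),
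$$\rho(\hat t)=\max\{950,\ \rho(\hat t')+949\}\le\rho(t).$$
By (4-2) and (4-3), the instance of $\mathsf{Step}_j(a,b,p)$ reduces to a redex whose slots $t,k,l,a,b,p,m$ hold $\hat t',\mathbf K,\hat l',a',b',p,\hat l$. By (4-1), this redex reduces to the instance of $E'$, and hence to $p$.

Now take a witness $(t,a)$ attaining $N$, and obtain $\hat t,\hat l,j$ for $(t,a,a)$. Let $I$ be the value $Zv_1\dots v_{n-1}$ with $\hat t,\hat l,a$ in the slots $t,l,a$, the mode of $\mathsf{Step}_j(a,a,x_n)$ in slot $m$, and $\mathbf K$ elsewhere. Then $Ix\to^*x$. Every call $Iw$ has weight at most $N$, so it evaluates by Lemma 11. ∎

*Proof of Theorem 3.* We have $N=\infty$ for $R_Z$, since every witness contains $\mathbf K$. We also have $N=\infty$ for $R_{Z,\mathbf K}$ if the instance has no solution. In both cases, all values are tame by Lemma 11. Every ground term then evaluates, by structural induction. Lemma 1 gives (3-1) and (3-2).

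For (3-3), take $I$ from Lemma 12. With $k:=I$, we have $D_i\to^*x_i$. Let $S$ be the value $Zv_1\dots v_{n-3}$ with $I$ in slot $k$, the mode of $\mathsf{Sub}$ in slot $m$, and $\mathbf K$ elsewhere. By (4-1),
$$Sxyz\to^*xz(yz).$$
Hence $R_{Z,\mathbf K}$ is complete.

It remains to construct a TDA-S. Put $\omega=SII$. This is a value, and $\omega\omega$ is a call. Let $\mathcal X$ be the set of subterms of reducts of $II$ and $I\omega$. It is closed under subterms and reduction. It is finite by Lemmas 12 and 1 and König's lemma. The states are the values in $\mathcal X$, a state $\top$, and the final sink $q_F$. Besides the sink transitions, we take
$$Z\rightsquigarrow Z,\quad \mathbf K\rightsquigarrow\mathbf K,\quad Z\rightsquigarrow\top,\quad \mathbf K\rightsquigarrow\top,\quad \top\top\rightsquigarrow\top,\quad \omega\omega\rightsquigarrow q_F,$$
and $vw\rightsquigarrow u$ whenever $v,w$ are values with $vw\in\mathcal X$ and $vw\Downarrow u$.

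Structural induction shows three facts. Every ground term reaches $\top$. Every term in $\mathcal X$ reaches its value. A value reaches no state other than itself and $\top$. Since $\omega\omega$ reaches $q_F$, conditions (2-1) and (2-2) follow.

For (2-3), it suffices to show that the contractum of an innermost redex $vw$ reaches every state that $vw$ reaches. This is clear for $\top$. If the state is a value, then $vw\in\mathcal X$, and the contractum lies in $\mathcal X$ and has the same value. If the state is $q_F$, then $v=w=\omega$. The contractum then contains $\mathsf{Sub}$ with $k=x_{n-2}=x_{n-1}=I$ and $x_n=\omega$. This subterm reaches $q_F$ by the transitions $II\rightsquigarrow I$, $I\omega\rightsquigarrow\omega$ and $\omega\omega\rightsquigarrow q_F$. The whole contractum reaches $q_F$ by the sink transitions, because all other subterms reach $\top$. ∎

### 4.4 Applying to other properties of combinatory calculi

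A *cycle* is a reduction $s\to^+s$. A *fixed-point combinator* is a ground term $Y$ such that $Yf$ and $f(Yf)$ are convertible for a variable $f$. The *word problem* asks whether two ground terms are convertible.

**Corollary 13.** Let $Z$ range over terminating non-erasing proper combinators of arity 1400. If a class $\mathcal P$ of calculi contains every terminating calculus and no complete one, then it is undecidable whether $R_{Z,\mathbf K}\in\mathcal P$. Each of the following properties of $R_{Z,\mathbf K}$ is undecidable:

- (13-1) termination, and weak normalization;
- (13-2) the existence of a cycle;
- (13-3) the existence of a fixed-point combinator;
- (13-4) recognizability, and decidability, of the set of normalizing ground terms;
- (13-5) decidability of the word problem;
- (13-6) completeness;
- (13-7) the existence of a TDA-S.

*Proof.* By Theorem 3, deciding membership in $\mathcal P$ would decide Post's problem. For the listed properties, we check that each distinguishes the calculi of (3-2) from those of (3-3).

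A terminating calculus has no cycle and no TDA-S. All its ground terms normalize, and its word problem is decided by comparing normal forms. It has no fixed-point combinator, because the normal form $u$ of $Yf$ would be identical to $fu$.

A calculus as in (3-3) has a TDA-S. It simulates $\mathbf S$ and $\mathbf K$, so it has a fixed-point combinator $Y$, and it has the cycle $\omega\omega\to^+\omega\omega$. The term $Y\mathbf K$ has no normal form, since such a form $u$ would be identical to $\mathbf Ku$.

For (13-4) and (13-5), we use the diagonal argument of Scott and Curry. Let $\mathcal A$ be a decidable set of ground terms closed under conversion, with $P\in\mathcal A$ and $Q\notin\mathcal A$. Let $\overline X$ be the numeral of a code of $X$. Computable functions are representable by $S$ and $\mathbf K$. So there is a ground term $H$ such that $H\overline X$ converts to $Q$ if $X\overline X\in\mathcal A$, and to $P$ otherwise. Taking $X=H$ gives a contradiction. Thus neither the set of normalizing ground terms nor the conversion class of $\mathbf K$ is decidable. In particular, the former is not recognizable. ∎

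Item (13-1) says that termination of the union of two terminating sole calculi is undecidable, even when one of them is that of $\mathbf K$. Item (13-3) rules out an algorithmic answer to the question in [8]. Item (13-6) is the problem of [16], with definability taken by weak reduction.

## 5 Concluding remark

We have shown that a terminating non-erasing combinator, together with $\mathbf K$, may remain terminating or become complete, and that no algorithm distinguishes the two outcomes. For the calculi constructed here, tree automata with a final sink lose nothing: one exists exactly when the calculus is not terminating. Even so, no algorithm can tell in general when a search for such an automaton should be abandoned.

The arity 1400 was chosen to keep the estimates simple, and we do not know the least arity for which Theorem 3 holds. The proof also depends on the choice of $\mathbf K$ as the companion, since $\mathbf I$ opens every lock. It would be interesting to know whether termination can be separated from completeness for the $\lambda I$-calculus when the companion is $\mathbf I$, as in the example of $\mathbf J$.
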